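# Sharp limits to the convex reformulation of linear-quadratic treatment plan criteria in IMRT optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffmann et al. (2008) convexified radiobiological criteria based on the linear-quadratic (LQ) model. They required a minimum dose for tumour control probability (TCP), and a relative seriality $s<1$ for composite normal tissue complication probability (NTCP). We determine how far these results can be improved. First, we find the least convex transformations that work for every voxel grid. If $\alpha^2n>2\beta>0$, the optimal form of TCP on all nonnegative doses is $(-\ln\mathrm{TCP})^{2\beta/(\alpha^2n)}$. Second, we answer their question whether $-\ln(1-\mathrm{NTCP})$ is convex for $s>1$. In general it is not, and we locate the transition asymptotically for large cell numbers. Third, we prove that where convexity ends, NP-hardness begins. For fixed tissue parameters, a bounded dose window, linear constraints and arbitrary nonnegative dose matrices, we identify the exact polynomial-time approximation threshold, assuming P $\ne$ NP. For $-\ln\mathrm{TCP}$ it exceeds one precisely when the window extends below their minimum dose, and it is always less than 1.146. For the composite NTCP of arbitrarily many organs with $\beta>0$, its supremum over dose windows grows exponentially with the cell number precisely when $s>2$.

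Keywords: Radiotherapy, fluence map optimisation, convex optimisation, radiobiology, hardness of approximation

## 1. Introduction

A strictly increasing transformation of a treatment plan criterion leaves the Pareto optimal plans unchanged. Romeijn, Dempsey & Li (2004) used this freedom to turn nonconvex problems in intensity-modulated radiation therapy (IMRT) into convex ones, following earlier convexity analyses such as that of Choi & Deasy (2002). Hoffmann, den Hertog, Siem, Kaanders & Huizenga (2008) extended the approach to the LQ model. They proved that $-\ln\mathrm{TCP}$ is convex above an explicit dose. They also proved that $-\ln(1-\mathrm{NTCP})$ is convex for the Lyman–Kutcher–Burman (LKB) model, and for the Relative Seriality model with $s<1$.

Three questions remain. The first concerns the choice of transformation. Less convex criteria give tighter bounds on the Pareto frontier (Siem, den Hertog & Hoffmann 2008), and Hoffmann et al. found such improvements without establishing where they stop. The second is the case $s>1$, which their Appendix D leaves undecided. It matters because organs are combined by adding the functions $-\ln(1-\mathrm{NTCP})$, and fitted values of $s$ can exceed one (Ågren Cronqvist 1995). The third is whether some other efficient method could succeed where convexity fails. We address all three.

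Several of our tools are classical. Least concave representations are due to Debreu (1976) and Kannai (1977). The curvature test for sums goes back to Hardy, Littlewood & Pólya (1952, Theorem 106) and Debreu & Koopmans (1982), and Páles & Pasteczka (2021) use a related envelope construction for means. Relaxation by convex envelopes is also standard (Falk & Soland 1969, Udell & Boyd 2016). Our reduction combines two known ideas: two-prover games for continuous optimisation (Bellare & Rogaway 1995), and random partitions of labels for tight covering thresholds (Feige 1998, Barman, Fawzi & Fermé 2021). To our knowledge, the optimal transformations of the LQ criteria, the analysis of $s>1$ and the matching approximation bounds are new.

## 2. Mathematical definitions

### 2.1. Treatment plan evaluation criteria

Bixel weights $\mathbf w\ge0$ produce the dose $\mathbf D=\mathbf P\mathbf w$, where $\mathbf P$ is a nonnegative matrix. A *grid* is a finite list of relative voxel volumes $v_k>0$ with sum one. Throughout, $\alpha>0$, $n$ is the number of fractions, $N_0$ is the cell number and $b=\beta/n$. We assume $\beta>0$ unless stated otherwise.

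Each single-structure criterion is a monotone function of an average

$$F(\mathbf D)=\sum_k v_k f(D_k).\tag{1}$$

For the tumour, $f(D)=\mathrm{SF}(D)=e^{-\alpha D-bD^2}$ and $-\ln\mathrm{TCP}=N_0F$. The function SF is strictly concave on $[0,D_*]$, if $D_*>0$, and strictly convex above $D_*$, where

$$D_*=\frac1{\sqrt{2b}}-\frac{\alpha}{2b}.\tag{2}$$

This is the minimum dose in condition (13) of Hoffmann et al. It is positive exactly when $\alpha^2n<2\beta$.

For the LKB model, $f=\mathrm{BED}^a$ with $a\ge1$ and $\mathrm{BED}(D)=D+bD^2/\alpha$. The NTCP is a strictly increasing function of $\mathrm{gEUBED}=F^{1/a}$.

For the Relative Seriality model (Källman, Ågren & Brahme 1992), $f$ is

$$g(D)=-\ln\left(1-e^{-sN_0\mathrm{SF}(D)}\right),\tag{3}$$

and $F=-\ln(1-\mathrm{NTCP}_{\rm RS}^s)$. We write

$$\Psi=-\ln(1-\mathrm{NTCP}_{\rm RS})=H_s(F),\qquad H_s(y)=-\ln\left(1-(1-e^{-y})^{1/s}\right).\tag{4}$$

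The composite NTCP of several organs, with weights $\xi_j$ summing to one, satisfies $-\ln(1-\mathrm{NTCP})=\sum_j\xi_j\Psi_j$.

### 2.2. Optimisation problems

Fix the tissue parameters and a dose window $[L,U]$ with rational $0\le L<U<\infty$. An instance consists of a matrix $\mathbf P$, grids, organ weights and linear constraints on $\mathbf w$, all rational. Doses in voxels that enter the objective must lie in the window. We consider two problems.

- *The TCP problem:* minimise $-\ln\mathrm{TCP}$ for one tumour.
- *The NTCP problem:* minimise the composite $-\ln(1-\mathrm{NTCP})$ for any number of Relative Seriality organs with common parameters, where $s>1$ and $L=0$.

An algorithm achieves factor $\rho$ if, on every feasible instance, it returns a feasible plan whose cost is at most $\rho$ times the minimum.

## 3. Methods

### 3.1. Least convex transformations

Let $f$ be twice continuously differentiable on an open interval $I$, with $f'\neq0$ and $f''>0$. On $f(I)$ define

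$$R(f(D))=\frac{f'(D)^2}{f''(D)},\qquad \hat R(y)=\sup\Big\{\sum_kv_kR(y_k):\ \sum_kv_ky_k=y\Big\},$$

where the supremum ranges over all grids and all $y_k\in f(I)$. Thus $\hat R$ is the concave envelope of $R$. It is either finite and continuous or identically infinite. Let $H_*$ solve

$$H_*''=-H_*'/\hat R,\qquad H_*'>0,\tag{5}$$

with $1/\infty=0$. This determines $H_*$ up to an increasing affine map.

**Lemma 1.** *Let $H$ be twice differentiable with $H'>0$, and put $r=\sum_kv_kR(f(D_k))$. The Hessian of $H\circ F$ at $\mathbf D$ is positive semidefinite if and only if $H'(F)+rH''(F)\ge0$.*

*Proof.* The second derivative in direction $\mathbf u$ is

$$H'\sum_kv_kf''(D_k)u_k^2+H''\Big(\sum_kv_kf'(D_k)u_k\Big)^2 .$$

By the Cauchy–Schwarz inequality, the square is at most $r$ times the first sum. This gives sufficiency. For $u_k=f'(D_k)/f''(D_k)$ the expression equals $r(H'+rH'')$, which gives necessity. □

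**Lemma 2.** *Let $H$ be continuous and strictly increasing. Then $H\circ F$ is convex for doses in $I$ on every grid if and only if $H=\psi\circ H_*$ with $\psi$ convex.*

*Proof.* Since $r\le\hat R(F)$, Lemma 1 shows that $H_*\circ F$ is convex. So is any increasing convex function of it.

Conversely, suppose that $\psi=H\circ H_*^{-1}$ exceeds its chord $\ell$ somewhere on an interval $[t_1,t_2]$. For small $\delta>0$, the function $\psi(t)-\ell(t)-\delta(t-t_1)(t_2-t)$ has an interior maximum, at $H_*(y)$ say. Hence a quadratic $q$ with $q''=-2\delta$ touches $\psi$ from above there. For $K=q\circ H_*$ we have, at $y$,

$$K'+rK''=q'H_*'\,(1-r/\hat R)-2\delta r(H_*')^2 .$$

Choose a grid and doses with $F=y$ and with $r$ sufficiently close to $\hat R(y)$, or sufficiently large if $\hat R=\infty$. The right side is then negative. Thus $K\circ F$ has a negative second derivative in the direction used in Lemma 1. Since $K\circ F$ touches $H\circ F$ from above, $H\circ F$ has a negative second difference and is not convex. □

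We call $H_*\circ F$ the *least convex form* of the criterion. Convexity extends to endpoints of $I$ wherever the function is continuous.

The same restriction applies if only the Pareto frontier is required to be convex. Along the short segment in the proof, $F$ is strictly monotone. Two bixels with $w_1+w_2=1$ reproduce that segment, and taking one of their weights as a second criterion makes all of it Pareto optimal.

### 3.2. Convex envelopes

For a continuous function $C$ on a box, $\operatorname{conv}C$ denotes its largest convex minorant. Equivalently, $\operatorname{conv}C(\mathbf d)$ is the minimum of $\sum_i\theta_iC(\mathbf d^i)$ over finite convex combinations $\mathbf d=\sum_i\theta_i\mathbf d^i$. Taking envelopes over the dose window, define

$$\rho_{\rm TCP}=\max_{D}\frac{\mathrm{SF}(D)}{\operatorname{conv}\mathrm{SF}(D)},\qquad \rho_{\rm RS}(U)=\sup_{\rm grids}\ \max_{\mathbf D}\frac{\Psi(\mathbf D)}{\operatorname{conv}\Psi(\mathbf D)}.\tag{6}$$

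Both numbers are finite. Each equals one exactly when the corresponding criterion is convex on every grid.

## 4. Results

### 4.1. Least convex form of the TCP function

For doses in $[L,\infty)$, with $L\ge0$ and $L>D_*$, Theorem 1 (Appendix A) identifies the least convex form as

$$(-\ln\mathrm{TCP})^{p},\qquad p=\frac{2b}{(\alpha+2bL)^2}.\tag{7}$$

For $L=0$ the exponent is $2\beta/(\alpha^2n)$. After affine normalisation, the limit $\beta\to0$ recovers the double logarithm that Hoffmann et al. obtained for the linear model. On a bounded window the optimal form is a shifted power.

Their prostate parameters ($\alpha=0.15\ \mathrm{Gy}^{-1}$, $\alpha/\beta=3.1$ Gy, $n=30$) give $p\approx0.143$ for $L=0$. Consider the average of two plans with TCP values 0.50 and 0.95. Log-concavity guarantees it a TCP of 0.689, whereas (7) guarantees 0.808.

### 4.2. Least convex forms of the NTCP functions

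For the LKB model, the least convex form is $\mathrm{BED}^{-1}(\mathrm{gEUBED})$, the uniform physical dose with the same effect (Theorem 2).

For the Relative Seriality model on all nonnegative doses, the answer depends on fractionation (Theorem 3, Appendix B). If $\beta=0$, the form $-\ln(1-\mathrm{NTCP}_{\rm RS}^s)$ of Hoffmann et al. cannot be improved. If $\beta>0$ and $sN_0\ge1$, an explicit power of it with exponent below one is still convex. In that case we obtain the optimal form only through the differential equation (5).

### 4.3. Relative seriality above one

Theorem 4 gives nearly matching conditions for convexity and nonconvexity of $\Psi$. On the set of all nonnegative doses, two voxels suffice to destroy convexity in each of these cases:

- $\beta=0$, $s>1$ and $N_0>4$;
- $\beta>0$, $s\ge3/2$ and $N_0\ge50$.

Fractionation does preserve convexity slightly beyond $s=1$. As $N_0\to\infty$, the transition occurs at

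$$s=1+(1+o(1))\frac{\ln\Lambda_0}{\Lambda_0},\qquad \Lambda_0=\frac{\alpha^2n}{2\beta}+2\ln N_0 .\tag{8}$$

### 4.4. Optimisation beyond the convex range

Theorem 5 (Appendix C) shows that the numbers in (6) are the exact approximation thresholds of the two problems. One linear programme achieves any larger factor, and achieving any smaller factor that is at least one is NP-hard. Unless P = NP, no efficient method therefore has a better worst-case guarantee than relaxation by convex envelopes.

Appendix D evaluates the thresholds. For TCP, $\rho_{\rm TCP}>1$ exactly when $L<D_*$. Lowering the minimum dose (2) by any fixed amount thus makes the problem NP-hard. With the tissue parameters above, $D_*$ is positive for $n\le4$. The unavoidable loss is modest, since $\rho_{\rm TCP}<1.146$ for all parameters.

For composite NTCP there is a second transition at $s=2$. For fixed $\alpha,\beta,n$ and $s>1$,

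$$\ln\sup_U\rho_{\rm RS}(U)=N_0\max\{0,\,1-2/s\}+O(\ln\ln N_0)\qquad(N_0\to\infty).\tag{9}$$

## 5. Discussion and conclusions

The TCP and LKB transformations of Hoffmann et al. can be made less convex, and the forms found here are optimal among those valid on every grid. They can be applied directly to plans that have already been computed. Their minimum dose for TCP, in contrast, marks the exact boundary of efficient optimisation to arbitrary accuracy, unless P = NP. Their seriality condition can be relaxed, but for large cell numbers only by the small amount in (8).

The lower bounds are worst-case statements. A particular grid may admit a better transformation. The matrices in our reduction are nonnegative, but we do not claim that a clinical beam geometry produces them. The exponential factor in (9) arises from very small volumes and probabilities and from large doses. Whether the thresholds persist for physically realisable dose matrices remains open.

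## Appendix A.

For the TCP and LKB models, equation (5) has a closed-form solution.

**Theorem 1.** *Let $f=\mathrm{SF}$, $L\ge0$ and $L>D_*$. On $(L,\infty)$ the least convex form is (7). On a bounded interval $(L,U)$ it is $(F-y_c)^{1-1/m}$, where $y\mapsto m(y-y_c)$ is the line that agrees with $R$ at $\mathrm{SF}(L)$ and $\mathrm{SF}(U)$.*

*Proof.* Put $y=\mathrm{SF}(D)$ and

$$q=\frac{(\alpha+2bD)^2}{2b}=\frac{\alpha^2}{2b}-2\ln y>1 .$$

Differentiation gives

$$R(y)=\frac{qy}{q-1},\qquad R'(y)=1+\frac1{q-1}+\frac2{(q-1)^2}.$$

The derivative exceeds one and increases with $y$. So $R$ is convex, and $\hat R$ is its chord $m(y-y_c)$, with $m>1$. Equation (5) gives $H_*(y)=(y-y_c)^{1-1/m}$.

On $(L,\infty)$ the chord passes through the origin. Its slope is $q/(q-1)$ evaluated at $L$, so $1-1/m=p$. □

**Theorem 2.** *Let $f=\mathrm{BED}^a$ with $a\ge1$. On $(0,\infty)$ the least convex form is $f^{-1}(F)=\mathrm{BED}^{-1}(\mathrm{gEUBED})$.*

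*Proof.* Put $B=\mathrm{BED}$ and $\kappa=\alpha/b$. Then $BB''/B'^2=2B/(\kappa+4B)$. With $y=B^a$,

$$R(y)=\frac{ay}{a-1+BB''/B'^2}=\frac a{2a-1}\left(2y+\frac{\kappa y}{(a-1)\kappa+(4a-2)y^{1/a}}\right).$$

For $a=1$ this is affine. For $a>1$ the last fraction is a multiple of a weighted harmonic mean of the concave functions $y$ and $y^{1-1/a}$, so it is concave. Hence $\hat R=R$. Finally, $(f^{-1})''/(f^{-1})'=-1/R$, so $f^{-1}$ solves (5). □

## Appendix B.

The Relative Seriality model is governed by the ratio $c=gg''/g'^2$, for which $R=g/c$. Define

$$z=sN_0\mathrm{SF}(D),\qquad X=-\ln z,\qquad \Lambda=\frac{\alpha^2}{2b}+2\ln(sN_0),$$

and

$$\varphi(z)=\frac z{1-e^{-z}}=\frac z2+\frac z2\coth\frac z2 .$$

The function $\varphi$ is convex. It satisfies $z/2\le\varphi-1\le z/2+z^2/12$ and $\varphi\le1+z$.

Write $g(D)=G(X)$. Then

$$G=X+\ln\varphi(z),\qquad G'=\frac z{e^z-1}=\varphi(z)-z,\qquad G''=(\varphi(z)-1)G' .$$

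In particular, $X\le G\le X+z$ and $1-z/2\le G'\le1$. As a function of dose, $X$ satisfies $X''=2b$ and $X'^2=2b(2X+\Lambda)$. Therefore

$$c=\frac G{G'}\left(\varphi(z)-1+\frac1{2X+\Lambda}\right).\tag{B.1}$$

For $\beta=0$ the last fraction is absent, and $c\to0$ as $D\to\infty$.

**Theorem 3.** *Let $f=g$ on $(0,\infty)$, with $s>0$. If $\beta=0$, the least convex form is $F$. If $\beta>0$ and $sN_0\ge1$, then*

$$c\ge c_-:=\frac{\ln(1+\Lambda/2)}{\Lambda+2\ln(1+\Lambda/2)},\tag{B.2}$$

*and $F^{1-c_-}$ is convex on every grid.*

*Proof.* If $\beta=0$, then $R(Y)/Y\to\infty$ as $Y\to\infty$. Write a given $y$ as a convex combination of a fixed smaller value and $Y$. The weight of $Y$ is of order $1/Y$, so $\hat R(y)=\infty$. Hence $H_*$ is affine.

Now let $\beta>0$ and put $y=G(X)$, so that $e^z-1=1/(e^y-1)$. From (B.1),

$$c\ge\frac y{2(e^y-1)}+\frac y{2y+\Lambda}.$$

The first term decreases in $y$ and the second increases. Both are at least $c_-$ at $y=\ln(1+\Lambda/2)$, which proves (B.2). It follows that $r\le F/c_-$, and Lemma 1 applies to $H(y)=y^{1-c_-}$. □

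To treat $s>1$ we need bounds on the curvature of the outer function in (4).

**Lemma 3.** *Let $s>1$ and $t=1/s$. For $y>0$,*

$$0\le-\frac{H_s''(y)}{H_s'(y)}\le\frac{1-t}y,\tag{B.3}$$

$$\max\{y^t,y\}\le H_s(y)\le(1+\ln s)\max\{y^t,y\},\qquad H_s(y)\le y+\ln s.\tag{B.4}$$

*For $0<y<1/e$,*

$$-\frac{H_s''(y)}{H_s'(y)}\ge\frac{1-t}y\left(1-\frac1{\ln(1/y)}\right).\tag{B.5}$$

*Proof.* Put $Q=1-e^{-y}$ and $\ell=-\ln Q\ge1-Q$. Differentiation gives

$$-\frac{H_s''}{H_s'}=\frac{1-A(t)}Q,\qquad A(t)=\frac{t(1-Q)}{1-Q^t}=\frac{1-Q}\ell\,\varphi(t\ell).$$

The function $A$ is convex in $t$, with

$$A(0)=\frac{1-Q}{\ell}\le1,\qquad A(1)=1,\qquad A'(1)=1-\frac{Q\ell}{1-Q}\le1-Q .$$

Comparing $A$ with its chord and with its tangent at $1$ yields

$$(1-t)\left(1-\frac{1-Q}\ell\right)\le1-A(t)\le(1-t)(1-Q).$$

Since $Q\le y\le Q/(1-Q)$, this proves (B.3) and (B.5).

By (B.3), $y^{1-t}H_s'(y)$ is nondecreasing, so $H_s$ is a convex function of $y^t$. Thus $H_s(y)/y^t$ is nondecreasing, and its limit at zero is one. Also $t(1-Q)\le1-Q^t\le1-Q$, so $y\le H_s(y)\le y+\ln s$. Treating $y\le1$ and $y\ge1$ separately gives (B.4). □

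**Theorem 4.** *Let $s>1$, $N_0>4$ and $\beta\ge0$. Consider doses in $[0,U]$ or in $[0,\infty)$.*

*(a) If $c\ge1-1/s$ throughout this range, then $\Psi$ is convex on every grid.*

*(b) If some dose $D$ in the range has $g(D)>e^{-N_0/2}$ and $c(D)<(1-4/N_0)(1-1/s)$, then $\Psi$ is nonconvex on some two-voxel grid.*

*(c) On $[0,\infty)$, case (b) holds if $\beta=0$. It also holds if $s\ge3/2$ and $N_0\ge50$.*

*(d) Let $0<\delta<1$ and $\beta>0$, and let $N_0$ exceed a constant depending only on $\delta$. On $[0,\infty)$, case (a) holds if $s\le1+(1-\delta)\ln\Lambda_0/\Lambda_0$, and case (b) holds if $s\ge1+(1+\delta)\ln\Lambda_0/\Lambda_0$.*

*Proof.* (a) The hypothesis gives $r\le F/(1-t)$. Apply (B.3) and Lemma 1.

(b) Put $y=e^{-N_0/2}$, so that $y\le1/N_0$ and $g(0)\le2y^2<y$. Give one voxel dose zero and the other dose $D$. Choose the volume $v$ of the latter so that $F=y$. Then

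$$r\ge\frac{vg(D)}{c(D)}\ge\frac{y-g(0)}{c(D)}\ge\frac{y(1-2/N_0)}{c(D)} .$$

By (B.5),

$$-\frac{rH_s''(y)}{H_s'(y)}\ge\frac{(1-t)(1-2/N_0)^2}{c(D)}>1.$$

The strict inequality persists at nearby interior doses, where Lemma 1 gives nonconvexity.

(c) For $\beta=0$, use $c\to0$ and $g\to\infty$. Otherwise take the dose at which $X=4$, so that $g\ge4$. Since $\Lambda\ge2\ln75$, equation (B.1) gives

$$c\le\frac{4.02}{0.99}(0.0092+0.0602)<0.29<\frac{1-4/50}3 .$$

(d) As $N_0\to\infty$, we have $\Lambda_0\to\infty$ uniformly in the other parameters. In the first range of $s$, $\Lambda=\Lambda_0+O(1)$. Then (B.2) gives $c\ge(1-o(1))\ln\Lambda_0/\Lambda_0\ge1-1/s$.

In the second range, take the dose at which $z=1/(\Lambda_0\ln\Lambda_0)$. There $G\sim\ln\Lambda_0$, $G'\to1$, $\varphi-1=o(1/\Lambda_0)$ and $2X+\Lambda\ge\Lambda_0$. Hence $c\le(1+o(1))\ln\Lambda_0/\Lambda_0$, whereas $1-1/s\ge(1+\delta-o(1))\ln\Lambda_0/\Lambda_0$. □

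## Appendix C.

The lower bound starts from *Label Cover*. An instance is a bipartite graph $(V,V',E)$ without isolated vertices, with label sets $\Sigma$ for $V$ and $\Sigma'$ for $V'$. Each edge $e=(u,u')$ carries a map $\pi_e:\Sigma\to\Sigma'$. A labelling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $u'$.

We use the following result of Arora, Lund, Motwani, Sudan & Szegedy (1998) and Raz (1998). *For every $\gamma>0$ there are fixed finite label sets for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\gamma$ can be satisfied.*

**Theorem 5.** *Consider either problem of Section 2.2, and let $\rho$ be the corresponding number in (6).*

*(a) Every fixed factor greater than $\rho$ can be achieved in polynomial time.*

*(b) Achieving a fixed factor $\rho'$ with $1\le\rho'<\rho$ is NP-hard. This holds when the only constraint besides $\mathbf w\ge0$ and the window is a maximum dose in one organ (TCP problem) or a minimum dose in one target (NTCP problem).*

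*Proof of (a).* Fix $\delta>0$. For TCP, choose a rational convex piecewise linear function between $\operatorname{conv}\mathrm{SF}$ and $(1+\delta)\operatorname{conv}\mathrm{SF}$, and use it in place of SF.

For NTCP, $H_s$ is increasing and concave. Take its tangents at finely spaced points of $[g(0),g(U)]$, compose them with $g$, and approximate the results from above. This gives rational convex piecewise linear functions $g_1,\dots,g_J$, independent of the grid, with

$$\Psi(\mathbf D)\le\min_i\sum_kv_kg_i(D_k)\le(1+\delta)\Psi(\mathbf D).$$

The convex envelope of the middle expression is

$$\min\Big\{\sum_{i,k}v_k\theta_i\,g_i(D^i_k/\theta_i):\ \sum_i\mathbf D^i=\mathbf D,\ \ 0\le D_k^i\le\theta_iU,\ \ \sum_i\theta_i=1\Big\},$$

where terms with $\theta_i=0$ are zero. Each term is a maximum of linear functions of $(D_k^i,\theta_i)$, so this is a linear programme (cf. Balas 1985). Its value lies between $\operatorname{conv}\Psi$ and $(1+\delta)\operatorname{conv}\Psi$. Use it in place of $\Psi$ for each organ.

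In both problems the surrogate is minimised by one linear programme of polynomial size. At every plan, the surrogate is at most $1+\delta$ times the true cost, and the true cost is at most $\rho$ times the surrogate. A minimiser therefore achieves factor $(1+\delta)\rho$.

*Proof of (b).* Let $C=\mathrm{SF}$ for TCP, and let $C=\Psi$ on a suitable fixed rational grid for NTCP. By (6) and continuity, there are rational points $\mathbf d^1,\dots,\mathbf d^J$ in the window and positive rational probabilities $\theta_i$ such that

$$C(\bar{\mathbf d})>\rho'\sum_i\theta_iC(\mathbf d^i),\qquad\bar{\mathbf d}=\sum_i\theta_i\mathbf d^i .\tag{C.1}$$

Take a Label Cover instance, with $\gamma$ to be fixed below.

*Construction.* Introduce a bixel weight $w_{u\lambda}$ for each $u\in V$ and $\lambda\in\Sigma$. For an edge $e=(u,u')$ and a label $\mu\in\Sigma'$, put

$$w_e[\mu]=\sum_{\lambda:\ \pi_e(\lambda)=\mu}w_{u\lambda}.$$

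The constrained structure has one voxel for each $u'\in V'$ and each map $\sigma$ from $\Sigma'$ to the edges at $u'$. That voxel receives dose $\sum_\mu w_{\sigma(\mu)}[\mu]$. A maximum dose of one, or a minimum dose of one, is then equivalent respectively to

$$\sum_\mu\max_{e\ni u'}w_e[\mu]\le1\quad\text{or}\quad\sum_\mu\min_{e\ni u'}w_e[\mu]\ge1\qquad\text{for all }u'.\tag{C.2}$$

The objective has one term for each $u\in V$ and each map $\chi:\Sigma\to\{1,\dots,J\}$. The term is $C$ evaluated at the dose $\sum_\lambda w_{u\lambda}\mathbf d^{\chi(\lambda)}$, and its weight is

$$\frac{\deg u}{|E|}\prod_\lambda\theta_{\chi(\lambda)} .$$

For TCP, these terms are the tumour voxels and the weights are their volumes. We omit the constant factor $N_0$. For NTCP, the terms are organs and the weights are the $\xi_j$. The matrix is nonnegative, and it has polynomial size because $J$ and the label sets are fixed.

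The weights define a probability distribution on $(u,\chi)$, with expectation $\mathbb E$. Under it, the indices $\chi(\lambda)$ are independent of each other and of $u$.

*Satisfiable instances.* Let $\mathbf w$ be the indicator of a labelling that satisfies every edge. Both sums in (C.2) equal one. Each objective term receives one of the doses $\mathbf d^i$, so the plan is feasible and costs $\sum_i\theta_iC(\mathbf d^i)$.

*Instances of value at most $\gamma$.* Let $\mathbf w$ be any feasible plan. We construct nonnegative vectors $x_u$ of total mass $m_u\le1$ and probability vectors $y_{u'}$ such that

$$x_{u\lambda}\le\frac1{\deg u}\sum_{e=(u,u')}y_{u'}(\pi_e(\lambda)).\tag{C.3}$$

Under the maximum dose constraint, (C.2) allows us to choose $y_{u'}(\mu)\ge\max_{e\ni u'}w_e[\mu]$. We then set $x_u=w_u$.

Under the minimum dose constraint, choose $y_{u'}(\mu)\le\min_{e\ni u'}w_e[\mu]$. For each edge $e=(u,u')$, scale $w_u$ down on each fibre of $\pi_e$ to obtain a probability vector whose image under $\pi_e$ is $y_{u'}$. Let $x_u$ be the average of these vectors over the edges at $u$. Then (C.3) holds, $x_u\le w_u$ and $m_u=1$.

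Now label the vertices independently. Give $u$ each label $\lambda$ with probability at least $x_{u\lambda}$, and label $u'$ according to $y_{u'}$. By (C.3), the expected fraction of satisfied edges is at least $\mathbb E\sum_\lambda x_{u\lambda}^2$. This quantity is therefore at most $\gamma$.

Put $\mathbf Z=\sum_\lambda x_{u\lambda}\mathbf d^{\chi(\lambda)}$. Independence of the $\chi(\lambda)$ gives

$$\mathbb E\,\|\mathbf Z-m_u\bar{\mathbf d}\|^2\le\gamma S,\qquad S=\sum_i\theta_i\|\mathbf d^i-\bar{\mathbf d}\|^2 .$$

Hence, for any $\delta>0$, we have $\|\mathbf Z-m_u\bar{\mathbf d}\|\le\delta$ with probability at least $1-\gamma S/\delta^2$.

For TCP, the actual dose is $\mathbf Z$, $m_u\le1$ and $C$ is decreasing. For NTCP, the actual dose is at least $\mathbf Z$, $m_u=1$ and $C$ is increasing. In either case the term is at least $C(\bar{\mathbf d})-\omega(\delta)$ on this event, where $\omega$ is a modulus of continuity of $C$. All terms are positive, so the plan costs at least

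$$(1-\gamma S/\delta^2)\big(C(\bar{\mathbf d})-\omega(\delta)\big).$$

Choose $\delta$ and then $\gamma$ so small that this exceeds the right side of the inequality in (C.1). An algorithm with factor $\rho'$ then distinguishes the two kinds of Label Cover instance. If the constructed problem is infeasible, linear programming detects this, and the instance is of the second kind. □

## Appendix D.

It remains to evaluate the thresholds in Theorem 5.

**Theorem 6.** *We have $1\le\rho_{\rm TCP}<1.146$, with $\rho_{\rm TCP}=1$ if and only if $L\ge D_*$. Suppose that $L<D_*$, and put $x(D)=\sqrt b\,D+\alpha/(2\sqrt b)$ and $x_0=x(L)$. There is a unique $x_1>1/\sqrt2$ with*

$$e^{x_1^2-x_0^2}=1+2x_1(x_1-x_0).$$

*If $x(U)\ge x_1$, then*

$$\rho_{\rm TCP}=\frac1\tau\exp\left(\frac{\tau-1/\tau}2\right),\qquad\tau=2x_1^2 .$$

*Proof.* The condition for equality to one follows from (2). Up to a constant factor, SF equals $h(x)=e^{-x^2}$, and $L<D_*$ means $x_0<1/\sqrt2$.

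The function $h(x)+h'(x)(x_0-x)-h(x_0)$ vanishes at $x_0$ and has derivative $h''(x)(x_0-x)$. It increases up to $1/\sqrt2$ and then decreases to $-h(x_0)$. Its only further zero is $x_1$. Thus the tangent at $x_1$ is also the chord from $x_0$ to $x_1$.

On $[x_0,x_1]$, the ratio of $h$ to this line and its logarithmic derivative are

$$\frac{e^{x_1^2-x^2}}{1+2x_1(x_1-x)}\qquad\text{and}\qquad\frac{2(x_1-x)(1-2xx_1)}{1+2x_1(x_1-x)} .$$

The ratio equals one at both ends. It increases up to $x=1/(2x_1)$ and decreases afterwards. The convex envelope is therefore this line followed by $h$, and substituting $x=1/(2x_1)$ gives the formula.

Shrinking the window can only raise the envelope, so the window $0\le x<\infty$ bounds all others. There $e^{\tau/2}=1+\tau$, which gives $\tau=2.5128\ldots$ and the ratio $1.1457\ldots$. □

**Theorem 7.** *Let $\beta>0$, $s>1$ and $N_0>4$, and put $\Gamma=\exp(N_0\max\{0,1-2/s\})$. With $\Lambda$ as in Appendix B,*

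$$\frac\Gamma{4+\ln s}\le\sup_U\rho_{\rm RS}(U)\le(1+\ln s)(16\Lambda)^{1/s}\,\Gamma .$$

*Proof.* For the lower bound we may assume $s>2$. Take two voxels, the first with dose zero and the second with volume $1/g(U)$ and dose $\theta U$. Since $g(D)\sim bD^2$, we have $F\to g(0)+\theta^2$ as $U\to\infty$, for each $\theta\in[0,1]$. Comparison with the chord between $\theta=0$ and $\theta=1$ gives

$$\sup_U\rho_{\rm RS}(U)\ge\frac{H_s(g(0)+\theta^2)}{(1-\theta)H_s(g(0))+\theta H_s(g(0)+1)} .$$

Set $\theta=e^{-N_0}$. Then $H_s(g(0))=-\ln(1-\theta)\le2\theta$ and $g(0)\le1$. By (B.4), the numerator is at least $\theta^{2/s}$ and the denominator is at most $(4+\ln s)\theta$. This proves the lower bound.

For the upper bound, we first compare $\sqrt F$ with a convex function. Let $D_2>0$ be the dose at which $z=2$. Put $\eta(D)=e^{-z/2}$ on $[0,D_2]$. There

$$\eta''=\frac{\eta z}2\left(X'^2(z/2-1)+X''\right)\ge0,\qquad \eta^2\le g\le2\eta^2 .$$

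Continue $\eta$ along its tangent, so that $\eta=(1+u)/e$ for $D\ge D_2$, where $u=X'(D_2)(D-D_2)$. On this range

$$X-X(D_2)=u+\frac{u^2}{2q},\qquad q=\Lambda-2\ln2>1 .$$

Both $g(D_2)$ and the values of $G'$ on this range lie in $[1/7,1]$. Hence $(1+u)^2/(14q)\le g\le(1+u)^2$. Together these estimates give $\eta^2/(2\Lambda)\le g\le8\eta^2$ for all $D\ge0$.

The function $\Phi=\big(8\sum_kv_k\eta(D_k)^2\big)^{1/2}$ is a weighted Euclidean norm of nonnegative convex functions. It is therefore convex, and

$$F\le\Phi^2\le16\Lambda F .$$

Define the convex function

$$W=\begin{cases}\max\big\{\big(\Phi/(4\sqrt\Lambda)\big)^{2/s},\ F\big\},&s\le2,\\[2pt] \max\big\{e^{-N_0},\ \Phi/(4\sqrt\Lambda),\ F\big\},&s>2.\end{cases}$$

By (B.4) and $\Psi\ge H_s(g(0))\ge e^{-N_0}$, we have $W\le\Psi$. Hence $W\le\operatorname{conv}\Psi$ on every window.

If $s\le2$, then $F^{1/s}\le(16\Lambda)^{1/s}W$. If $s>2$, then $W\ge e^{-N_0}$ gives

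$$F^{1/s}\le(16\Lambda)^{1/s}W^{2/s}\le(16\Lambda)^{1/s}\,\Gamma\,W .$$

In both cases $F\le W$ as well. The upper bound in (B.4) now yields $\Psi\le(1+\ln s)(16\Lambda)^{1/s}\,\Gamma\operatorname{conv}\Psi$. □
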